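\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem*{formal}{Theorem 1 (Formal)}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bmm}{\mathbf{m}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

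\title{A Short Analysis of Variance-Reduced Randomized Smoothing\\
Beyond Global Lipschitz Continuity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomized smoothing makes it possible to optimize a nonsmooth function from its
values alone. The main theorem of Xia, Lin and Deng (2025) states that, under a
local subgradient growth condition, a normalized variance-reduced method reaches
a $(\delta,\epsilon)$-Goldstein stationary point with high probability after
$\tilde{\Ocal}(d^{3/2}\delta^{-1}\epsilon^{-3})$ function evaluations. We give a
short, self-contained proof for the same algorithm. It tracks a single quantity,
the hyperbolic cosine of the norm of the estimation error, and ends with one
application of Markov's inequality. It quotes no concentration theorem and takes
no union bound, so the logarithmic factor can be made to depend on the failure
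probability only. The proof avoids a conditioning gap in the original argument.
The parameters are the original ones, except for a stepsize correction that is
needed when the bound on the initial gap is below one.
\end{abstract}

\section{Introduction}

The problem studied here is
\begin{equation}\label{pb}
\min_{\bx\in\R^d}\ f(\bx),
\end{equation}
for a locally Lipschitz function $f$ that may be neither smooth nor convex and
that is accessible only through its values. Randomized smoothing replaces $f$ by
its average $f_\delta$ over balls of radius $\delta$ and estimates
$\nabla f_\delta$ by random finite differences. The usual analyses require one
Lipschitz constant that is valid on all of $\R^d$.

\citet{xia} replaced this requirement by a growth condition on the subgradients.
Their strongest result, Theorem~3, concerns a normalized variance-reduced
gradient-free method, called RS-NVRGF, and gives the high-probability complexity
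$\tilde{\Ocal}(d^{3/2}\delta^{-1}\epsilon^{-3})$. Its proof has two probabilistic
layers. One bounds the mean-square error of the gradient estimate, starting from
concentration of measure on the sphere. The other applies Bernstein's martingale
inequality to the cosines of the angles between estimates and gradients, and
takes a union bound over the iterations.

One may therefore ask: \emph{Can a single elementary recursion do the work of
both layers?} We show that it can.

First, we run the error recursion with $\cosh\norm{\cdot}$ in place of
$\norm{\cdot}^2$. The recursion is no longer than before, and both of its inputs
follow from convexity. It gives an exponential moment for the time-averaged
error. Normalized descent needs only this average, so the second layer
disappears.

Second, we deduce the theorem of \citet{xia}, including its numerical constants,
by checking four inequalities on the parameters. The factor $\log(2T/p)$ in their
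stepsize, where $T$ is the number of iterations and $p$ the failure probability,
may be replaced by $\log(4/p)$. For fixed $p$ the complexity then becomes
$\Ocal(d^{3/2}\delta^{-1}\epsilon^{-3})$, with no logarithm.

\subsection{Related works}

\textbf{Randomized smoothing.}
The spherical gradient identity goes back at least to \citet{flaxman}, and
smoothness bounds of order $\sqrt d/\delta$ are standard \citep{duchi,nesterov}.
\citet{shamir} bounded the second moment of the central difference estimator by
concentration on the sphere. \citet{lin} proved that $\nabla f_\delta$ is a
Goldstein subgradient. For globally Lipschitz objectives, \citet{chen} obtained
the rate $d^{3/2}\delta^{-1}\epsilon^{-3}$ in expectation by variance reduction,
and \citet{kornowski} lowered $d^{3/2}$ to $d$ with a different method.

\textbf{Local Lipschitz continuity.}
\citet{lei} treat polynomially growing subgradients by Gaussian smoothing. The
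function class, the algorithm and the parameter rules below are those of
\citet{xia}, which is the closest work. We know of no other proof of their
theorem.

\textbf{Other related works.}
The recursive estimator is due to \citet{nguyen} and \citet{fang}; see
\citet{lodhi} for a short account in expectation. Bounding the error with high
probability and then descending pathwise is the plan of \citet{fang}, and we
follow it. They use a vector Azuma inequality for bounded noise, which here would
multiply the large batch by $d$. \citet{luo} allow noise with sub-Gaussian norm,
through a vector Freedman inequality. Both works assume the noise bound, and both
control every iterate at the price of a logarithm of $T$.

Our tools also have known origins. The potential $\cosh\norm{\cdot}$ comes from
\citet{pinelis}, and we combine it with the usual symmetrization. The proof of
Lemma~\ref{lem:moment} is the rotation argument of Maurey and Pisier
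\citep{pisier}, run on a half circle; see \citet{bobkov} for versions of that
argument beyond Gaussian measures. The one-step inequality for normalized descent
is standard \citep{cutkosky,hubler}. Our contribution is the short route through
these ideas to the theorem, and we prove each of them in the form used.

\subsection{Organization}

Section~\ref{sec:lip} recalls the function class, and Section~\ref{sec:smooth}
states two lemmas on smoothing. Section~\ref{sec:alg} gives the algorithm, the
theorem and the estimate behind it. Section~\ref{sec:end} concludes. The proofs
and the formal theorem are in Appendices~\ref{app:smooth} and~\ref{app:alg}.

\subsection{Notation and preliminaries}

The norm $\norm{\cdot}$ is Euclidean, $\Ball_r(\bx)$ is the closed ball of radius
$r$ about $\bx$, and $[T]=\{1,\dots,T\}$. The random vector $\bw$ is always
uniform on the unit sphere $\mathbb{S}^{d-1}$. We assume that $f\ge f^\star$ for
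a real number $f^\star$.

With $\partial f$ the Clarke subdifferential, the Goldstein subdifferential is the
compact convex set
$\partial_\delta f(\bx)=\operatorname{conv}\bigcup_{\by\in\Ball_\delta(\bx)}\partial f(\by)$.
A point $\bx$ is $(\delta,\epsilon)$-Goldstein stationary if this set contains a
vector of norm at most $\epsilon$.

We use three classical facts about locally Lipschitz functions. They are
differentiable almost everywhere, with $\nabla f\in\partial f$ at such points. The
divergence theorem holds for them on balls. Finally,
$f(\by)-f(\bx)=\inner{\zeta}{\by-\bx}$ for some Clarke subgradient $\zeta$ at a
point of the segment $[\bx,\by]$ \citep[Theorem~2.3.7]{clarke}. We also use the
inequalities $e^s\le2\cosh s$ and $\cosh s\le e^{s^2/2}$.

\section{Generalized Lipschitz continuity}\label{sec:lip}

Throughout, $f$ satisfies the $(\alpha,\beta)$ subgradient growth condition of
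\citet{xia}: for all $\bx,\by\in\R^d$,
\[
\sup_{\zeta\in\partial f(\bx)}\norm{\zeta}\le\alpha(\bx),
\qquad
|\alpha(\bx)-\alpha(\by)|\le\beta(\bx,\norm{\by-\bx}),
\]
where $\alpha$ and $\beta$ are nonnegative and continuous, and $\beta$ is
nondecreasing in its second argument. We need only the sum
\[
L(\bx,r)=\alpha(\bx)+\beta(\bx,r).
\]
By the two inequalities, every subgradient at a point of $\Ball_r(\bx)$ has norm
at most $L(\bx,r)$. The mean value theorem then shows that
\begin{equation}\label{eq:lip}
f\text{ is }L(\bx,r)\text{-Lipschitz on }\Ball_r(\bx).
\end{equation}

\section{Randomized smoothing}\label{sec:smooth}

For $\delta>0$ and $\bu$ uniform on $\Ball_1(\mathbf 0)$, put
\[
f_\delta(\bx)=\E f(\bx+\delta\bu),
\qquad
\bg(\bx,\bw)=\frac{d}{2\delta}\bigl(f(\bx+\delta\bw)-f(\bx-\delta\bw)\bigr)\bw .
\]
For a batch $S$ of independent copies of $\bw$, let $\bg(\bx,S)$ be the average of
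$\bg(\bx,\bw)$ over the batch. The first lemma collects local forms of known facts.

\begin{lem}\label{lem:smooth}
The function $f_\delta$ is continuously differentiable, and
$\nabla f_\delta(\bx)=\E\,\bg(\bx,\bw)\in\partial_\delta f(\bx)$. If
$\norm{\by-\bx}\le r$, then
\[
\norm{\bg(\by,\bw)-\bg(\bx,\bw)}\le\frac{d}{\delta}\,rL(\bx,\delta+r),
\qquad
\norm{\nabla f_\delta(\by)-\nabla f_\delta(\bx)}\le\frac{\sqrt d}{\delta}\,rL(\bx,\delta+r).
\]
\end{lem}

The norm of the estimator can be as large as $dL(\bx,\delta)$. The second lemma
says that it is sub-Gaussian on the smaller scale $\sqrt d\,L(\bx,\delta)$.

\begin{lem}\label{lem:moment}
For all $\bx\in\R^d$ and $s\ge0$,
\[
\E\cosh\bigl(s\norm{\bg(\bx,\bw)}\bigr)\le\exp\bigl(\tfrac52\,s^2d\,L(\bx,\delta)^2\bigr).
\]
\end{lem}

Both lemmas are proved in Appendix~\ref{app:smooth}.

\section{Algorithm and convergence analysis}\label{sec:alg}

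The stepsizes shrink and the batches grow where $L$ is large. To count function
evaluations, one must therefore keep the iterates in a bounded set. This is our
only use of the following assumption of \citet{xia}.

\begin{assumption}\label{as:level}
Every sublevel set of $f_\delta$ is bounded.
\end{assumption}

\subsection{The RS-NVRGF method}

Algorithm~\ref{alg} refreshes its gradient estimate every $q$ iterations and
updates it by differences in between. The listing in \citet{xia} prints the
update of $\bx_t$ inside the second branch, while their proof applies it at every
iteration. We follow their proof.

\begin{algorithm}[ht]
\caption{RS-NVRGF \citep{xia}}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\bx_1$, horizon $T$, period $q$, batch size $b$, and rules for $B_t$ and $\eta_t$.
\FOR{$t=1,\dots,T$}
\IF{$t\equiv1\pmod q$}
\STATE Draw a fresh batch $S_t$ of size $B_t$ and set $\bmm_t=\bg(\bx_t,S_t)$.
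\ELSE
\STATE Draw a fresh batch $S_t$ of size $b$ and set
$\bmm_t=\bmm_{t-1}+\bg(\bx_t,S_t)-\bg(\bx_{t-1},S_t)$.
\ENDIF
\STATE Set $\bx_{t+1}=\bx_t-\eta_t\bu_t$, where $\bu_t=\bmm_t/\norm{\bmm_t}$,
or $\bu_t=\mathbf 0$ if $\bmm_t=\mathbf 0$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{thm}[Informal]\label{thm}
Let Assumption~\ref{as:level} hold, and let $\Delta>f_\delta(\bx_1)-f^\star$ and
$p\in(0,1)$. Run Algorithm~\ref{alg} with $q=\lceil\epsilon^{-1}\rceil$ and the
parameters of Appendix~\ref{app:thm}. With probability at least $1-p$, all iterates
satisfy $f_\delta(\bx_t)-f^\star\le2\Delta$, and within
$\tilde{\Ocal}(d^{3/2}\delta^{-1}\epsilon^{-3})$ function evaluations one of them
satisfies $\norm{\nabla f_\delta(\bx_t)}\le\epsilon$. That iterate is
$(\delta,\epsilon)$-Goldstein stationary for $f$.
\end{thm}

\begin{rem}
For $\Delta\ge1$ the parameters are those of the formal Theorem~3 of \citet{xia}.
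Since $\Delta$ is any upper bound on the initial gap, this case covers every
problem instance. For $\Delta<1$ we multiply one entry of their stepsize rule by
$\Delta$. Appendix~\ref{app:example} shows that the formal statement can fail
without a correction.
\end{rem}

\subsection{The descent estimate}

Theorem~\ref{thm} follows by substitution from the next result, which is proved
in Appendix~\ref{app:prop}. Here $h$ caps the step length and $\tau$ is the
accuracy to which the gradient is tracked.

\begin{prop}\label{prop}
Fix $h,\tau>0$ and $p\in(0,1)$. Suppose that $\eta_t\ge0$ and $B_t\ge1$ are
determined by the batches drawn before iteration $t$, and always satisfy
\begin{equation}\label{eq:cond}
\eta_t\le h,\qquad
\eta_tL(\bx_t,\delta+\eta_t)\le\frac{\tau\delta}{\sqrt d},\qquad
B_t\ge\frac{720\,d\,L(\bx_t,\delta)^2}{\tau^2},\qquad
b\ge72qd .
\end{equation}
Then, with probability at least $1-p$,
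\begin{equation}\label{eq:main}
f_\delta(\bx_{n+1})+\sum_{t=1}^{n}\eta_t\norm{\nabla f_\delta(\bx_t)}
\le f_\delta(\bx_1)+Th\tau\log\frac4p
\qquad\text{for all }0\le n\le T .
\end{equation}
\end{prop}

The conditions \eqref{eq:cond} involve only local constants, so they can be met
wherever the iterates go. Hence no stopping time is needed, and boundedness of
the iterates is read off from \eqref{eq:main} afterwards. Table~\ref{tab}
compares the ingredients of the two proofs.

\begin{table}[ht]
\centering\small
\begin{tabular}{lp{6.3cm}p{5.2cm}}
\toprule
Task & \citet{xia} & This paper\\
\midrule
Smoothness of $f_\delta$ & Two cases and a quoted volume bound for the difference of two balls & Cauchy--Schwarz\\
Size of $\bg$ & Quoted concentration on the sphere, then integration of the tail & Jensen's inequality on a half circle\\
Error of $\bmm_t$ & Recursion for $\norm{\cdot}^2$ & Recursion for $\cosh\norm{\cdot}$\\
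High probability & Centered cosines, three error sums, quoted Bernstein inequality, union bound & Markov's inequality, once\\
\bottomrule
\end{tabular}
\caption{Ingredients of the two proofs.}\label{tab}
\end{table}

\begin{rem}
Merging the two layers also removes a difficulty at their junction. In the proof
of Theorem~3 of \citet{xia}, the cosine at time $t$ must be centered conditionally
on the whole past for Bernstein's inequality to apply. The same expectation is
then estimated by a mean-square lemma that averages over all batches since the
last refresh. But between refreshes, the mean-square error conditional on the past
is at least $\norm{\bmm_{t-1}-\nabla f_\delta(\bx_{t-1})}^2$, and that lemma does
not bound this random quantity pathwise. Our proof has no such step.
\end{rem}

\section{Conclusion and future work}\label{sec:end}

The high-probability guarantee for RS-NVRGF follows from a pathwise descent
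inequality and one exponential moment of the estimation error. The argument
applies to every period $q$ and needs no logarithm of the horizon. Like the
original, it uses $\alpha$ and $\beta$ to set the parameters. It would be useful
to know whether \eqref{eq:cond} can be replaced by tests on the observed function
values.

\appendix

\section{Proofs for Section~\ref{sec:smooth}: Randomized smoothing}\label{app:smooth}

\subsection{Proof of Lemma~\ref{lem:smooth}}

Dominated convergence, the divergence theorem and the symmetry $\bw\mapsto-\bw$
give, in this order,
\[
\nabla f_\delta(\bx)=\E\nabla f(\bx+\delta\bu)
=\frac d\delta\,\E\bigl[f(\bx+\delta\bw)\bw\bigr]=\E\,\bg(\bx,\bw).
\]
The second expression is a mean of vectors in the compact convex set
$\partial_\delta f(\bx)$, so it lies in that set.

By \eqref{eq:lip}, $\bg(\by,\bw)-\bg(\bx,\bw)=\chi(\bw)\bw$ for a scalar $\chi$
with $|\chi|\le K:=(d/\delta)\,rL(\bx,\delta+r)$. This is the first bound. For any
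unit vector $\ba$ we have $\E\inner{\ba}{\bw}^2=1/d$, and so
\[
\inner{\ba}{\nabla f_\delta(\by)-\nabla f_\delta(\bx)}
=\E\bigl[\chi(\bw)\inner{\ba}{\bw}\bigr]\le K/\sqrt d
\]
by Cauchy--Schwarz. This gives the second bound and the continuity of
$\nabla f_\delta$. \qed

\subsection{Proof of Lemma~\ref{lem:moment}}

The function $\psi(s)=\cosh\sqrt s=\sum_{k\ge0}s^k/(2k)!$ is convex on
$[0,\infty)$. Write a standard Gaussian vector in $\R^n$ as $R\bv$, with $\bv$
uniform on the unit sphere and independent of $R$. Since $\E R^2=n$, Jensen's
inequality for $\psi$ gives, for every $\ba\in\R^n$,
\begin{equation}\label{eq:linear}
\E\cosh\inner{\ba}{\bv}\le\E\cosh\frac{\inner{\ba}{R\bv}}{\sqrt n}
=\exp\frac{\norm{\ba}^2}{2n}.
\end{equation}

Let $L=L(\bx,\delta)$. If $d=1$, then $\norm{\bg}\le L$ and the claim is immediate.
Let $d\ge2$, and suppose first that $f$ is $C^1$ with $\norm{\nabla f}\le L$ on
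$\Ball_\delta(\bx)$. Take a uniformly random orthonormal pair $(\bw,\bv)$ and
rotate it:
\[
\bw_\theta=\bw\cos\theta+\bv\sin\theta,\qquad
\bv_\theta=-\bw\sin\theta+\bv\cos\theta .
\]
Each pair $(\bw_\theta,\bv_\theta)$ has the law of $(\bw,\bv)$. As $\theta$ runs
over $[0,\pi]$, the point $\bw_\theta$ moves from $\bw$ to $-\bw$ with velocity
$\bv_\theta$. Hence
\[
\norm{\bg(\bx,\bw)}
=\Bigl|\frac1\pi\int_0^\pi\frac{\pi d}{2}
\inner{\nabla f(\bx+\delta\bw_\theta)}{\bv_\theta}\,\mathrm d\theta\Bigr|.
\]
Apply Jensen's inequality to the average over $\theta$. Then condition on $\bw$
and apply \eqref{eq:linear} in the hyperplane $\bw^\perp$:
\[
\E\cosh\bigl(s\norm{\bg(\bx,\bw)}\bigr)
\le\E\cosh\Bigl(\frac{\pi ds}{2}\inner{\nabla f(\bx+\delta\bw)}{\bv}\Bigr)
\le\exp\frac{\pi^2d^2s^2L^2}{8(d-1)}
\le\exp\bigl(\tfrac52s^2dL^2\bigr).
\]
The last step uses $d\le2(d-1)$ and $\pi^2\le10$.

For general $f$, apply this bound to the smoothing $f_\rho$. By
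Lemma~\ref{lem:smooth}, it is $C^1$ with
$\norm{\nabla f_\rho}\le L(\bx,\delta+\rho)$ on $\Ball_\delta(\bx)$. As
$\rho\downarrow0$, we have $f_\rho\to f$ uniformly on that ball and
$L(\bx,\delta+\rho)\to L$. \qed

\section{Proofs for Section~\ref{sec:alg}: Algorithm and convergence analysis}\label{app:alg}

\subsection{A technical lemma}

Let $\Phi(\bz)=\cosh\norm{\bz}$, an even convex function. The following lemma
takes the place of the additivity of variances.

\begin{lem}\label{lem:cosh}
Let $\bY_1,\dots,\bY_n$ be independent copies of a bounded random vector $\bY$ in
$\R^d$. For every $\bz\in\R^d$,
\[
\E\,\Phi\Bigl(\bz+\frac1n\sum_{i=1}^n(\bY_i-\E\bY)\Bigr)
\le\Phi(\bz)\,\bigl(\E\,\Phi(2\bY/n)\bigr)^n .
\]
\end{lem}

\begin{proof}
Since $\psi(s)=\cosh\sqrt s$ is convex, $\psi(A+s)+\psi(A-s)$ is nondecreasing in
$s\in[0,A]$. Take $A=\norm{\bz}^2+\norm{\by}^2$ and increase $s$ from
$2|\inner{\bz}{\by}|$ to $2\norm{\bz}\norm{\by}$. This gives
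\begin{equation}\label{eq:par}
\Phi(\bz+\by)+\Phi(\bz-\by)
\le\cosh(\norm{\bz}+\norm{\by})+\cosh(\norm{\bz}-\norm{\by})
=2\Phi(\bz)\Phi(\by).
\end{equation}
If $\bY'$ is an independent copy of $\bY$, then
\[
\E\,\Phi(\bz+\bY-\E\bY)
\overset{(a)}{\le}\E\,\Phi(\bz+\bY-\bY')
\overset{(b)}{\le}\Phi(\bz)\,\E\,\Phi(\bY-\bY')
\overset{(c)}{\le}\Phi(\bz)\,\E\,\Phi(2\bY).
\]
Here $(a)$ is Jensen's inequality, $(b)$ is \eqref{eq:par} for the symmetric vector
$\bY-\bY'$, and $(c)$ is convexity at the midpoint of $2\bY$ and $-2\bY'$. Apply
this bound to $\bY_n/n,\dots,\bY_1/n$ in turn.
\end{proof}

\subsection{Proof of Proposition~\ref{prop}}\label{app:prop}

Let $\bz_t=\frac2\tau\bigl(\bmm_t-\nabla f_\delta(\bx_t)\bigr)$ be the scaled
estimation error.

\medskip\noindent\textbf{Descent.}
Since $\inner{\bmm_t}{\bu_t}=\norm{\bmm_t}$ and $\norm{\bu_t}\le1$,
\[
\inner{\nabla f_\delta(\bx_t)}{\bu_t}\ge\norm{\bmm_t}-\tfrac\tau2\norm{\bz_t}
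\ge\norm{\nabla f_\delta(\bx_t)}-\tau\norm{\bz_t}.
\]
Lemma~\ref{lem:smooth} and \eqref{eq:cond} give
$\norm{\nabla f_\delta(\bx_t-s\eta_t\bu_t)-\nabla f_\delta(\bx_t)}\le s\tau$ for
$s\in[0,1]$. Integrating along the step and using $\eta_t\le h$, we obtain
\begin{equation}\label{eq:descent}
f_\delta(\bx_{t+1})+\eta_t\norm{\nabla f_\delta(\bx_t)}
\le f_\delta(\bx_t)+h\tau\bigl(\norm{\bz_t}+\tfrac12\bigr).
\end{equation}

\medskip\noindent\textbf{Bound for the error.}
Let $\E_t$ denote expectation given $S_1,\dots,S_{t-1}$. At a refresh, apply
Lemma~\ref{lem:cosh} with $\bz=\mathbf 0$, $n=B_t$ and
$\bY=\frac2\tau\bg(\bx_t,\bw)$, and then Lemma~\ref{lem:moment} with
$s=4/(\tau B_t)$:
\[
\E_t\Phi(\bz_t)\le\exp\frac{40\,d\,L(\bx_t,\delta)^2}{\tau^2B_t}\le e^{1/18}.
\]
At any other iteration, apply Lemma~\ref{lem:cosh} with $\bz=\bz_{t-1}$, $n=b$ and
$\bY=\frac2\tau\bigl(\bg(\bx_t,\bw)-\bg(\bx_{t-1},\bw)\bigr)$. By
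Lemma~\ref{lem:smooth} and \eqref{eq:cond} we have $\norm{\bY}\le2\sqrt d$, so
\[
\E_t\Phi(\bz_t)\le\Phi(\bz_{t-1})\bigl(\cosh(4\sqrt d/b)\bigr)^b
\le\Phi(\bz_{t-1})\,e^{8d/b}\le\Phi(\bz_{t-1})\,e^{1/(9q)}.
\]
Fewer than $q$ such iterations follow each refresh. Therefore
$\E\,\Phi(\bz_t)\le e^{1/18+1/9}=e^{1/6}$ for every $t\in[T]$.

\medskip\noindent\textbf{Averaging.}
Put $Z=\frac1T\sum_{t=1}^T\norm{\bz_t}$. By convexity of the exponential,
\[
\E e^{Z}\le\frac1T\sum_{t=1}^T\E e^{\norm{\bz_t}}\le2e^{1/6}.
\]
By Markov's inequality, $Z\le\log(2/p)+\frac16$ with probability at least $1-p$.
On this event $Z+\frac12\le\log(4/p)$, because $\frac23<\log2$. Now sum
\eqref{eq:descent} over $t\le n$. The error terms are nonnegative, so their sum is
at most $Th\tau(Z+\frac12)$ for every $n\le T$. This proves \eqref{eq:main}. \qed

\subsection{Convergence rate of Algorithm~\ref{alg}}\label{app:thm}

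Fix $\Delta>f_\delta(\bx_1)-f^\star$. In our notation, the quantities in the
parameter rules of \citet{xia} are
\begin{gather*}
\kappa=\frac{\delta^{1/2}}{d^{1/4}},\qquad
c_t=L(\bx_t,\delta),\qquad
r_t=\frac{\Delta}{(c_t+1)\sqrt T},\\
\sigma_t^2=16\sqrt{2\pi}\,d\,L(\bx_t,2\delta)^2,\qquad
\ell_t=\frac{c\,\bigl(c_t+L(\bx_t,\delta+r_t)\bigr)}{2\kappa^2},
\end{gather*}
where $c>0$ is an absolute constant whose value does not matter here. Set
\begin{gather}
B_t=\max\bigl\{1,\lceil72\sigma_t^2T\kappa^2\rceil\bigr\},\qquad b=72qd,\label{eq:batch}\\
C_t=\min\Bigl\{\min\{1,\Delta\}\,\kappa,\ \frac{\Delta}{24(c_t+1)},\
\frac{\Delta\kappa}{L(\bx_t,\delta+r_t)},\ \sqrt{\frac{2\Delta}{3\ell_t}}\Bigr\}.\label{eq:C}
\end{gather}
An entry with a zero denominator is read as $+\infty$. The factor $\min\{1,\Delta\}$
is our correction. The fourth entry is not needed in our proof, and is kept to
match the original rule. Under Assumption~\ref{as:level}, continuity of $L$ makes
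\[
G=1+\sup\bigl\{L(\bx,2\delta+\Delta):f_\delta(\bx)\le f^\star+2\Delta\bigr\}
\]
finite. This number plays the role of the Lipschitz constant. Let
$\gamma=\min\bigl\{1,\ \Delta/(24G),\ \sqrt{2\Delta/(3cG)}\bigr\}$.

\begin{formal}
Let Assumption~\ref{as:level} hold, let $p\in(0,1)$, and let $T,q\ge1$ be integers.
Let $\lambda$ be either $\log(2T/p)$, as in \citet{xia}, or $\log(4/p)$. Run
Algorithm~\ref{alg} with the batch sizes \eqref{eq:batch} and with stepsizes
$0\le\eta_t\le C_t/(\lambda\sqrt T)$ chosen before $S_t$ is drawn. With probability
at least $1-p$,
\begin{equation}\label{eq:concl}
f_\delta(\bx_t)-f^\star\le2\Delta\quad\text{for all }t\in[T],
\qquad
\sum_{t=1}^T\eta_t\norm{\nabla f_\delta(\bx_t)}\le2\Delta .
\end{equation}
If $\eta_t=C_t/(\lambda\sqrt T)$, then the following hold on the same event.
\begin{enumerate}
\item With $C_{\mathrm{path}}=\frac1T\sum_{t=1}^TC_t$,
\[
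\sum_{t=1}^T\frac{\eta_t}{\sum_{s=1}^T\eta_s}\norm{\nabla f_\delta(\bx_t)}
\le\frac{2\Delta\lambda}{C_{\mathrm{path}}\sqrt T}.
\]
\item Let $0<\epsilon\le1$, $\delta\le\sqrt d$ and $q=\lceil\epsilon^{-1}\rceil$, and
let $T$ be the least positive integer with
$\sqrt T\ge2\Delta\lambda/(\gamma\kappa\epsilon)$. Then
$\min_{t\in[T]}\norm{\nabla f_\delta(\bx_t)}\le\epsilon$, a minimizing iterate is
$(\delta,\epsilon)$-Goldstein stationary for $f$, and the number of function
evaluations is
\[
\Ocal\bigl(\lambda^4d^{3/2}\delta^{-1}\epsilon^{-3}\bigr)
=\tilde{\Ocal}\bigl(d^{3/2}\delta^{-1}\epsilon^{-3}\bigr).
\]
The implied constant depends only on $\Delta$ and $G$.
\end{enumerate}
\end{formal}

\begin{proof}
If $T=1$, then \eqref{eq:concl} is immediate, since
$\eta_1\norm{\nabla f_\delta(\bx_1)}\le\eta_1c_1\le\Delta/(24\log2)$. Otherwise
$\lambda\ge\log(4/p)>1$. We check \eqref{eq:cond} for
\[
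h=\frac{\min\{1,\Delta\}\,\kappa}{\lambda\sqrt T},\qquad
\tau=\frac{\max\{1,\Delta\}}{\kappa\sqrt T}.
\]
The first entry of \eqref{eq:C} gives $\eta_t\le h$. The second gives
$\eta_t\le r_t$, and the third then gives
\[
\eta_tL(\bx_t,\delta+\eta_t)\le\Delta\kappa/\sqrt T\le\tau\kappa^2=\tau\delta/\sqrt d .
\]
The condition on $B_t$ holds because $\sigma_t^2\ge10dc_t^2$ and
$T\kappa^2\ge\tau^{-2}$, and the one on $b$ holds with equality. Since
$Th\tau=\Delta/\lambda$, the right side of \eqref{eq:main} is at most
$f^\star+2\Delta$. Together with $f_\delta\ge f^\star$, this proves
\eqref{eq:concl}. Dividing by $\sum_t\eta_t=C_{\mathrm{path}}\sqrt T/\lambda$ proves
Part~1.

For Part~2, the first half of \eqref{eq:concl} and $r_t\le\Delta$ show that every
value of $L$ in the parameters is at most $G-1$. Since $\kappa\le1$, it follows
that $C_t\ge\gamma\kappa$. Part~1 and the choice of $T$ now give
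$\min_t\norm{\nabla f_\delta(\bx_t)}\le\epsilon$, and Lemma~\ref{lem:smooth} gives
Goldstein stationarity. Finally, $T=\Theta(\lambda^2\kappa^{-2}\epsilon^{-2})$,
$T\ge q$ and $B_t=\Ocal(dT\kappa^2)$. The number of evaluations is therefore at most
\[
4bT+2\lceil T/q\rceil\max_tB_t
=\Ocal\bigl(dqT+dT^2\kappa^2/q\bigr)
=\Ocal\bigl(\lambda^4d\kappa^{-2}\epsilon^{-3}\bigr),
\]
and $d\kappa^{-2}=d^{3/2}\delta^{-1}$.
\end{proof}

\begin{rem}
For $q=1$, Algorithm~\ref{alg} is the RS-NGF method of \citet{xia}. With the
parameters above, the same count gives
$\Ocal(\lambda^4d^{3/2}\delta^{-1}\epsilon^{-4})$ evaluations, which is the rate in
their Theorem~2. We do not revisit their unnormalized method RS-GF, whose bound is
weaker still.
\end{rem}

\subsection{Discussion of the case $\Delta<1$}\label{app:example}

The following example is not used in the proof. It shows that \eqref{eq:concl} can
fail if the factor $\min\{1,\Delta\}$ is dropped from \eqref{eq:C}. Let $1/a$ be a
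large integer, and take $d=3$, $f(\bx)=a\norm{\bx}$, $f^\star=0$, $\alpha\equiv a$,
$\beta\equiv0$, and
\[
\norm{\bx_1}=1,\qquad\delta=a^2,\qquad\Delta=2a,\qquad T=a^{-3},\qquad
p=\tfrac12,\qquad\lambda=\log(2T/p).
\]
For small $a$ we have $B_1=1$. The uncorrected rule gives a constant stepsize
$\eta$, with $T\eta=\Theta(a^{-1/2}/\log(1/a))\to\infty$ as $a\to0$. The vector
$\by=(\bmm_1-\nabla f_\delta(\bx_1))/a$ tends, uniformly in $\bw$, to
$3\inner{\bx_1}{\bw}\bw-\bx_1$, whose squared norm is $1+3\inner{\bx_1}{\bw}^2$.
Since $\inner{\bx_1}{\bw}$ is uniform on $[-1,1]$, we can fix $a$ so that
$(T-1)\eta>150$ and $\norm{\by}\ge1.08$ with probability at least $3/4$.

Now let $q=\lceil\epsilon^{-1}\rceil$ and $\epsilon\to0$. Eventually there is no
second refresh, and $b\to\infty$. By Chebyshev's inequality and
$\norm{\nabla f_\delta}\le a$, with probability tending to one we have
$\norm{\bmm_t/a-\by}\le1.01$ for all $t\in[T]$. When both events occur, every step
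advances in the direction of $-\by$ by at least
$\eta(1.08-1.01)/(1.08+1.01)>\eta/30$, so $\norm{\bx_T}>4$. For small $\epsilon$,
we thus have $f_\delta(\bx_T)\ge a\norm{\bx_T}>2\Delta$ with probability greater
than $p$.

\end{document}
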